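\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\usepackage{algorithm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Ind}{\mathbb{I}}
\newcommand{\adv}{\mathrm{adv}}
\newcommand{\sto}{\mathrm{sto}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}

\title{Contextual and Batched Bandits for Nondegenerate Functions:\\ The Minimax Regret of Every Policy Class}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study bandit problems in which every round brings a context $z_t$ and a new nondegenerate loss $f_t$ on a metric space $(\X,\D)$ of doubling dimension $d$:
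$$ (L_t/\kappa)\,\D(x,x_t^*)^q \le f_t(x)-f_t(x_t^*) \le L_t\,\D(x,x_t^*)^q,\qquad x\in\X .$$
The losses may be discontinuous, and their shapes, minimum values and scales $L_t$ are unknown and unrelated. We assume only that $x_t^*=\pi^*(z_t)$ for some $\pi^*$ in a given class $\Pi$. For every doubling space and every class, we show that the minimax regret is $T\gamma_T^q$, up to logarithmic factors and a factor $A^d$. Here $\gamma_T$ is the radius at which a shattering dimension of $\Pi$ equals $T\gamma^{2q}$. The dimension is sequential for adversarial data and non-sequential for i.i.d.\ data. In particular, a finite class admits regret $\wt{\mathcal O}(A^d\sqrt{T\log|\Pi|})$. For i.i.d.\ data we attain the minimax rate of every class with $\mathcal O(\log\log T)$ batches. The theorem gives sharp rates for personalized pricing without a demand model, and for tracking the moving global optimum of a nonconvex loss.
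\end{abstract}

\section{Introduction}

A bandit problem with a nondegenerate loss is much easier than the size of its action space suggests. Liu, Shu and Wang \cite{LSW} proved that in doubling dimension $d$ it can be solved with regret $\wt{\mathcal O}(A^d\sqrt T)$ in $\mathcal O(\log\log T)$ batches, even if the loss is nonconvex and discontinuous. Their result concerns one fixed function. In the applications behind the model, the function changes from one customer, or one day, to the next.

The usual remedy is to model how the loss depends on side information, and to pay for the complexity of that model. We show that nondegenerate losses need no such model. The regret is governed by the class of possible \emph{minimizers}, and we determine it for every class.

\subsection{Nondegenerate Functions with a Moving Optimum}

Fix a compact metric space $(\X,\D)$ with diameter at most $1$ and doubling dimension $d$, and fix $q\ge1$ and $\kappa>1$. We call $f:\X\to[0,1]$ \emph{nondegenerate}, with minimizer $x^*$ and scale $L\in(0,1]$, if
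\begin{equation}\label{eq:nondeg}
 \frac L\kappa\,\D(x,x^*)^q\le f(x)-f(x^*)\le L\,\D(x,x^*)^q\qquad\text{for all }x\in\X .
\end{equation}
This is a normalized form of the condition in \cite{LSW}. Only the ratio $\kappa$ of the two constants is fixed. The scale is unknown and may change between rounds. Two examples motivate this choice.
\begin{itemize}
\item \textbf{(P1) Personalized pricing.} An action is a price, and the loss is one minus the normalized expected revenue from the current customer. Spending levels and price sensitivities may depend on the customer's features in a very complicated way, while the best price follows a simple rule.
\item \textbf{(P2) Tracking on a manifold.} An action is a point of a compact Riemannian manifold, such as an orientation. The best point moves slowly, but the rest of the landscape, including its local minima, may change abruptly.
\end{itemize}

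\subsection{The Contextual and Batched Setting}

In round $t\le T$ the environment produces a context $z_t\in\Z$ and a nondegenerate loss $f_t$ with minimizer $x_t^*$. The learner sees $z_t$ and plays $x_t\in\X$. The feedback is $y_t=f_t(x_t)+\xi_t$, where $\xi_t$ is centered and $1$-sub-Gaussian given the past and $(z_t,f_t,x_t)$. The regret is measured against the best action of each round:
$$R(T)=\sum_{t=1}^T\bigl(f_t(x_t)-f_t(x_t^*)\bigr).$$

An \emph{adversarial} environment is an arbitrary sequence $(z_t,f_t)$ fixed in advance. In a \emph{stochastic} environment the pairs $(z_t,f_t)$ are drawn i.i.d.\ from an unknown law. A \emph{policy} is a map from $\Z$ to $\X$. An environment is \emph{realizable} by a nonempty class $\Pi$ if some $\pi^*\in\Pi$ satisfies $x_t^*=\pi^*(z_t)$ for all $t$. We write $\mathcal R_T^{\adv}(\Pi)$ and $\mathcal R_T^{\sto}(\Pi)$ for the minimax expected regrets over realizable environments of the two types. The learner knows $\X,\Pi,q,\kappa$ and $T$.

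A batched algorithm with a \emph{static grid} chooses $0=t_0<t_1<\dots<t_M=T$ before the game. It sees contexts as they arrive, but receives the feedback of rounds $t_{j-1}+1,\dots,t_j$ only after round $t_j$.

\subsection{Our Results}

Throughout, $T\ge16$. The letters $c,C,A$ denote positive constants that depend only on $q$ and $\kappa$ and may change between occurrences. Our complexity measures are metric versions of the fat-shattering dimension \cite{ABCH} and of its sequential analogue \cite{RST}.

\begin{definition}\label{def:dim}
A \emph{$\gamma$-tree} of depth $n$ assigns to each binary string $v$ of length less than $n$ a context $z(v)$ and two points $a^0(v),a^1(v)\in\X$ at distance at least $4\gamma$. The class $\Pi$ \emph{shatters} the tree if for each $\sigma\in\{0,1\}^n$ there is $\pi_\sigma\in\Pi$ with
$$\D\bigl(\pi_\sigma(z(\sigma_{<i})),\,a^{\sigma_i}(\sigma_{<i})\bigr)\le\gamma,\qquad i=1,\dots,n .$$
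Let $\dim^{\adv}_\gamma(\Pi)$ be the supremum of the depths of shattered $\gamma$-trees. Define $\dim^{\sto}_\gamma(\Pi)$ in the same way, using only trees whose labels depend on $v$ through its length. For $\bullet\in\{\adv,\sto\}$ the \emph{critical radius} is
$$\gamma_T^\bullet=\sup\bigl\{\gamma>0:\ \dim^\bullet_\gamma(\Pi)\ge T\gamma^{2q}\bigr\},\qquad \sup\emptyset=0 .$$
\end{definition}

\begin{theorem}\label{thm:main}
For every space $(\X,\D)$ as above and every policy class $\Pi$,
\begin{align*}
 c\,T(\gamma_T^{\adv})^q&\le\mathcal R_T^{\adv}(\Pi)\le CA^d\,T(\gamma_T^{\adv})^q\log T,\\
 c\,T(\gamma_T^{\sto})^q&\le\mathcal R_T^{\sto}(\Pi)\le CA^d\,T(\gamma_T^{\sto})^q\log^2T .
\end{align*}
The second upper bound is attained on a static grid with at most $(2+d/q)\log\log T+3$ batches.
\end{theorem}

The upper bounds rest on two results for finite classes, neither of which needs realizability. In the first, an \emph{expert} $\pi$ is any rule that proposes a point $\pi_t\in\X$ as a function of $z_1,\dots,z_t$.

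\begin{theorem}\label{thm:aw}
Let $N\ge2$. Given at most $N$ experts, the Anchored Weights algorithm satisfies, in every adversarial environment,
$$\E R(T)\le 8\sqrt{(32\kappa^{1/q})^d\,T\log_2(4T)\log N}+8^q\Bigl(1+\min_\pi\sum_{t=1}^T\D(\pi_t,x_t^*)^q\Bigr).$$
\end{theorem}

\begin{theorem}\label{thm:pn}
Let $|\Pi|\le N$, and let $\varepsilon\ge0$ be given. Consider a stochastic environment in which some $\bar\pi\in\Pi$ satisfies $\E\,\D(\bar\pi(z_1),x_1^*)^q\le\varepsilon$. The Policy Narrowing algorithm uses a static grid with at most $(2+d/q)\log\log T+2$ batches, and
$$\E R(T)\le CA^d\sqrt{T\log T\,\log\log T\,\log(NT)}+CT\varepsilon .$$
If all losses have scale $L=1$, the same guarantee holds for a variant that searches $\Pi$ only through one call per batch to an oracle that minimizes sums $\sum_t\ell_t(\pi(z_t))$ over $\pi\in\Pi$.
\end{theorem}

A known positive lower bound on the scale, as in \cite{LSW}, reduces to the case $L=1$ by enlarging $\kappa$. The next result shows that static grids need this many batches, in order of $T$, whenever the critical radius decays polynomially.

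\begin{theorem}\label{thm:batch}
Suppose that $(\gamma_t^{\sto})^q\ge c_0t^{-a}$ for all integers $t\ge1$, where $0<a<1$. Every algorithm with a static grid of $M$ batches has worst-case expected regret at least $c\,c_0\,T^{(1-a)/(1-a^M)}$ over realizable stochastic environments. Hence regret $T^{1-a}\,\mathrm{polylog}\,T$ requires $M=\Omega(\log\log T)$.
\end{theorem}

\begin{remark}[Curse of dimensionality]
An exponential factor in $d$ cannot be removed from Theorem \ref{thm:main}. Take $K$ equidistant points, so that $d=\log_2K$, and let $\Pi$ be the constant policies. Then $T\gamma_T^q\le\sqrt{dT}$, while the regret is $\Omega(\sqrt{2^dT})$ for $T\ge K$ \cite{ACFS}. See \cite{LSW} for the same phenomenon under the $\ell_\infty$ metric.
\end{remark}

\subsection{Implications of Our Results}

Apply Theorem \ref{thm:pn} to the constant policies on a $(1/T)$-net. This recovers the guarantee of \cite{LSW}, in expectation and up to logarithms. We next turn to (P1). The notation $\wt{\mathcal O},\wt\Theta$ hides powers of $\log T$.

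\begin{corollary}\label{cor:smooth}
Let $\X=[0,1]$.
\begin{enumerate}
\item If $\Pi$ consists of the policies in a fixed H\"older ball of order $s>0$ on $\Z=[0,1]^p$, then both minimax regrets are $\wt\Theta\bigl(T^{(qs+p)/(2qs+p)}\bigr)$.
\item Let $\Pi$ consist of the maps $z\mapsto g(\langle w,z\rangle)$, where $w,z$ lie in the unit ball of $\mathbb R^p$ and $g$ lies in a fixed H\"older ball of order $s\ge1$. Then both minimax regrets are $\wt{\mathcal O}\bigl(T^{(qs+1)/(2qs+1)}+\sqrt{pT}\bigr)$.
\end{enumerate}
The implied constants also depend on the H\"older ball.
\end{corollary}

For $q=2$ and $s=1$, the first rate is the $T^{(p+2)/(p+4)}$ of Chen and Gallego \cite{CG}, who assume i.i.d.\ covariates and a revenue that is Lipschitz in them. For $q=2$, the exponents in the second rate have been obtained in semiparametric valuation models \cite{WC,Fan}. Corollary \ref{cor:smooth} shows that these rates hold with no demand model, no continuity of the revenue, and adversarial contexts.

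The following result addresses (P2).

\begin{corollary}\label{cor:drift}
Let $P\in[0,T]$ be given, and suppose that $\sum_{t<T}\D(x_t^*,x_{t+1}^*)\le P$. Some algorithm that uses no contexts has
$$\E R(T)\le CA^d\Bigl(\sqrt T+T^{\frac{q+1}{2q+1}}P^{\frac q{2q+1}}\Bigr)\log T .$$
On $\X=[0,1]$ this is optimal up to a factor $\mathcal O(\log T)$.
\end{corollary}

For $q=2$ the rate is $T^{3/5}P^{2/5}$, which appears in \cite{LBZRA} as a lower bound for smooth, strongly convex losses. Here it is attained without convexity and without a budget on the variation of the losses.

\subsection{Challenges and Our Approach}

The obvious method replaces $\X$ by a $\gamma$-net and runs EXP4 \cite{ACFS}. Its regret is about $\sqrt{\gamma^{-d}T\log N}+T\gamma^q$, which gives only $T^{(q+d)/(2q+d)}$. The algorithm of \cite{LSW} avoids this loss by shrinking a region of $\X$ around the minimizer. With contexts there need not be a region to shrink. A context may never recur, and the actions of nearly optimal policies may fill all of $\X$ at every context.

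We use a discretization that depends on a reference point, the \emph{anchor}. A point is rounded with an error proportional to its distance from the anchor. Each anchor then offers only $A^d\log T$ possible outcomes. By \eqref{eq:nondeg}, the rounded minimizer has at most half the regret of the anchor, up to a negligible term and whatever the scale. So it suffices to compete with rounded policies, provided the anchors are as good as the learner's own actions.

In the adversarial case we arrange this by a fixed point, which gives anchors and actions the same distribution. In the stochastic case the expected loss is itself a nondegenerate function on the space of policies. The relevant metric is unknown and may have a huge doubling dimension. Nevertheless, rounding against one surviving policy lets us narrow the class at a cost that involves only $d$ and $\log N$.

For the lower bound we construct, in an arbitrary metric space and for every $\kappa>1$, uniformly close losses with prescribed separated minimizers.

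\subsection{Related Works}

Two-sided growth conditions appear in the work of Valko, Carpentier and Munos \cite{VCM}, and are the subject of \cite{LSW}. Batched bandits were developed in \cite{PRCS,GHRZ}. They were extended to Lipschitz losses in \cite{FHW}, and to nonparametric contextual problems with finitely many arms in \cite{JM}. Our sequence of radii is adapted from \cite{LSW}.

For continuous actions, Slivkins \cite{Sli} assumes that the loss is Lipschitz in both context and action. Krishnamurthy et al.\ \cite{KLSZ} allow arbitrary policy classes and Lipschitz losses. Their worst-case exponent is $(d+1)/(d+2)$, with improvements when the actions of nearly optimal policies have small packing numbers. Nondegeneracy does not imply that condition. Eldowa and Gaillard \cite{EG} treat nonconvex contextual losses with two evaluations per round. In pricing, the closest works are \cite{CG,WC,Fan}, and the idea of learning the optimal price map directly is central to \cite{Fan}. For finitely many arms, the algorithm of \cite{AHKLLS} makes about $\sqrt T$ calls to the oracle of Theorem \ref{thm:pn}. With a realizable model of the losses, $\mathcal O(\log\log T)$ calls to a regression oracle suffice \cite{SX}.

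Several of our tools are borrowed. Nets whose mesh grows with the distance from a point are used in proximity search \cite{KL}. Playing a stationary distribution comes from swap regret \cite{BM} and from kernel methods for convex bandits \cite{BEL}, and our estimator uses implicit exploration \cite{Neu}. Low-variance evaluation of all surviving policies is due to \cite{DHKKLRZ}. Our passage to infinite classes adapts arguments of \cite{BPS,RST,ABCH,BLLRS}. Our hard instances are a metric counterpart of the bitten-apple instances of \cite{LSW}.

\medskip\noindent\textbf{Paper Organization.} Section \ref{sec:prelim} introduces anchored rounding. Sections \ref{sec:aw} and \ref{sec:pn} present the two algorithms, and Section \ref{sec:lower} proves the lower bounds. The corollaries are proved in the appendix.

\section{Preliminaries}\label{sec:prelim}

Doubling dimension $d$ means that each closed ball $\B(x,r)$ is covered by $2^d$ balls of radius $r/2$. It is therefore covered by $2^{kd}$ balls of radius $2^{-k}r$. In particular, for $1/T\le\gamma\le1$ there is a set $G_\gamma\subseteq\X$ that has a point within $\gamma$ of each $x\in\X$ and satisfies
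\begin{equation}\label{eq:net}
|G_\gamma|\le(2T)^d .
\end{equation}
Logarithms are natural unless marked otherwise, and $J=\lceil\log_2T\rceil+1$. For a finitely supported distribution $\nu$ we write $\nu(f)=\sum_x\nu(x)f(x)$. Polynomial factors in $d$ are absorbed into $CA^d$.

In stochastic environments the losses, minimizers, scales and policies are assumed measurable. Section \ref{sec:sto-class} also uses the customary measurability conditions for symmetrization, which hold when $\Pi$ is countable.

\begin{lemma}\label{lem:mgf}
Let $y=v+\xi$, where $v\in[0,1]$ and $\xi$ is centered and $1$-sub-Gaussian. For $|u|\le1$ we have $\E e^{uy}\le1+uv+3u^2$.
\end{lemma}
\begin{proof}
We have $\E e^{uy}\le e^w$ with $w=uv+u^2/2$, and $|w|\le3|u|/2$. Now use $e^w\le1+w+w^2$, which holds for $w\le3/2$.
\end{proof}

\begin{lemma}[Anchored rounding]\label{lem:round}
Let $0<\theta\le1$ and $K(\theta)=J(16/\theta)^d$. There are a finite set $\N\subseteq\X$, subsets $S(a)\subseteq\N$ and points $[x]_a\in S(a)$, defined for all $x,a\in\X$, such that
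$$|S(a)|\le K(\theta)\qquad\text{and}\qquad \D([x]_a,x)\le\theta\bigl(\D(x,a)+1/T\bigr).$$
\end{lemma}
\begin{proof}
For $0\le i<J$ let $\N_i$ be a maximal set whose pairwise distances exceed $\theta2^{-i-1}$. Put
$$\N=\bigcup_i\N_i,\qquad S(a)=\bigcup_i\bigl(\N_i\cap\B(a,2^{1-i})\bigr).$$
Given $x$ and $a$, take the largest $i<J$ with $\D(x,a)\le2^{-i}$. Let $[x]_a$ be the point of $\N_i$ nearest to $x$, with ties broken in a fixed order. Then $\D([x]_a,x)\le\theta2^{-i-1}$, so $[x]_a\in S(a)$. The error bound follows because either $\D(x,a)>2^{-i-1}$ or $2^{-i}\le1/T$.

Choose $k$ with $8/\theta\le2^k<16/\theta$. The ball $\B(a,2^{1-i})$ is covered by $2^{kd}$ balls of radius at most $\theta2^{-i-2}$. Each of them contains at most one point of $\N_i$. Summing over $i$ bounds $|S(a)|$.
\end{proof}

\section{The Anchored Weights Algorithm}\label{sec:aw}

The algorithm keeps a distribution over the experts. In each round this distribution defines a Markov chain on $\N$: draw an expert, and round its proposal using the current state as the anchor. The learner plays from a stationary distribution of this chain.

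\begin{algorithm}[ht]
\caption{Anchored Weights (AW)}
Apply Lemma \ref{lem:round} with $\theta=\frac12\kappa^{-1/q}$. Set $K=K(\theta)$ and $\eta=\sqrt{\log N/(4KT)}$. Let $p_1$ be uniform on the experts. For $t=1,\dots,T$:
\begin{enumerate}
\item Receive the proposals $\pi_t$. Let $\nu_t$ be a stationary distribution of the chain on $\N$ that moves from $a$ to $[\pi_t]_a$, where $\pi\sim p_t$.
\item For each expert $\pi$, let $\nu_{t,\pi}$ be the law of $[\pi_t]_a$ when $a\sim\nu_t$.
\item Play $x_t\sim\nu_t$ and observe $y_t$.
\item Set $p_{t+1}(\pi)\propto p_t(\pi)\exp\bigl(-\eta\,y_t\,\psi_{t,\pi}(x_t)\bigr)$, where $\psi_{t,\pi}=\nu_{t,\pi}/(\nu_t+\eta\nu_{t,\pi})$.
\end{enumerate}
\end{algorithm}

\subsection{Analysis of the AW Algorithm}

Stationarity says that
\begin{equation}\label{eq:stat}
\sum_\pi p_t(\pi)\,\nu_{t,\pi}=\nu_t .
\end{equation}
Since $p_t$ has full support, each $\nu_{t,\pi}$ vanishes outside the support of $\nu_t$. Sums over $x$ below range over this support. The first lemma bounds the variance by the number of outcomes for one anchor, although $\N$ is far larger.

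\begin{lemma}\label{lem:var}
In every round, $\sum_\pi p_t(\pi)\sum_x\nu_{t,\pi}(x)^2/\nu_t(x)\le K$.
\end{lemma}
\begin{proof}
Let $b(x)=\sum_a\nu_t(a)\Ind\{x\in S(a)\}$. Then $\nu_{t,\pi}(x)\le b(x)$ for every $\pi$, and $\sum_xb(x)\le K$. Bound one factor $\nu_{t,\pi}(x)$ by $b(x)$ and apply \eqref{eq:stat} to the other.
\end{proof}

\begin{lemma}\label{lem:half}
Write $f_t^*=f_t(x_t^*)$ and $\delta_t=\D(\pi_t,x_t^*)$. Then
$$\nu_{t,\pi}(f_t)-f_t^*\le\tfrac12\bigl(\nu_t(f_t)-f_t^*\bigr)+\tfrac12\,8^q\bigl(\delta_t^q+1/T\bigr).$$
\end{lemma}
\begin{proof}
Lemma \ref{lem:round} gives $\D([\pi_t]_a,x_t^*)\le\theta\D(a,x_t^*)+2\delta_t+1/T$. We use $(u+v)^q\le2^{q-1}(u^q+v^q)$, both sides of \eqref{eq:nondeg}, and $L_t\le1$ to obtain
$$f_t([\pi_t]_a)-f_t^*\le2^{q-1}\theta^q\kappa\,\bigl(f_t(a)-f_t^*\bigr)+4^{q-1}\bigl(2^q\delta_t^q+T^{-q}\bigr).$$
The first coefficient equals $1/2$. Average over $a\sim\nu_t$.
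\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:aw}]
Let $\E_t$ denote expectation given the first $t-1$ rounds. Put $W_t=\sum_\pi p_t(\pi)e^{-\eta y_t\psi_{t,\pi}(x_t)}$. The definition of $\psi_{t,\pi}$ gives
$$0\le\eta\psi_{t,\pi}\le1,\qquad \nu_{t,\pi}-\eta\frac{\nu_{t,\pi}^2}{\nu_t}\le\nu_t\psi_{t,\pi}\le\nu_{t,\pi},\qquad \nu_t\psi_{t,\pi}^2\le\frac{\nu_{t,\pi}^2}{\nu_t}.$$
By $\log w\le w-1$, Lemma \ref{lem:mgf}, equation \eqref{eq:stat} and Lemma \ref{lem:var},
\begin{align*}
\E_t\log W_t&\le\sum_\pi p_t(\pi)\sum_x\nu_t(x)\bigl(-\eta\psi_{t,\pi}(x)f_t(x)+3\eta^2\psi_{t,\pi}(x)^2\bigr)\\
&\le-\eta\,\nu_t(f_t)+4\eta^2K .
\end{align*}
For a fixed expert $\pi$, telescoping gives $\sum_t\log W_t\ge-\log N-\eta\sum_ty_t\psi_{t,\pi}(x_t)$. Also $\E_t[y_t\psi_{t,\pi}(x_t)]\le\nu_{t,\pi}(f_t)$, because $f_t\ge0$. Therefore
$$\E\sum_t\bigl(\nu_t(f_t)-\nu_{t,\pi}(f_t)\bigr)\le\frac{\log N}\eta+4\eta KT=4\sqrt{KT\log N}.$$
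By Lemma \ref{lem:half}, the left side is at least $\frac12\E R(T)-\frac128^q(1+\sum_t\delta_t^q)$. Finally, $K\le(32\kappa^{1/q})^d\log_2(4T)$.
\end{proof}

\subsection{Arbitrary Classes in Adversarial Environments}\label{sec:adv-class}

We first remove two trivial cases, for either type of environment. Two distinct policies make $\dim^\bullet_\gamma\ge1$ for all small $\gamma$. So $\gamma_T^\bullet=0$ means that $\Pi$ has one element, and the minimax regret is zero. Otherwise set $\gamma=2\gamma_T^\bullet$ and $n=\dim_\gamma^\bullet(\Pi)$. If $n=0$, all policies are within $4\gamma$ of each other at every context, and any one of them has regret at most $T(4\gamma)^q$. We may therefore assume that
\begin{equation}\label{eq:nontriv}
1\le n<T\gamma^{2q},\qquad\text{and hence}\qquad T^{-1/(2q)}<\gamma\le1/4 .
\end{equation}
Write $G=G_\gamma$.

\begin{proof}[Proof of the first upper bound in Theorem \ref{thm:main}]
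For $V\subseteq\Pi$ let $V(z,a)=\{\pi\in V:\D(\pi(z),a)\le\gamma\}$. Give the empty class dimension $-1$. Call $a\in G$ \emph{heavy} for $(V,z)$ if $\dim_\gamma^{\adv}V(z,a)=\dim_\gamma^{\adv}V$. When $V\ne\emptyset$, two heavy points $a,a'$ are less than $4\gamma$ apart. Otherwise we could join their shattered trees under the root $(z,a,a')$, and $V$ would shatter a tree deeper than its dimension.

Define one expert for each list of at most $n$ pairs $(t,a)\in\{1,\dots,T\}\times G$ with distinct times. The expert starts with $V=\Pi$. If $(t,a)$ is listed, it proposes $a$ in round $t$ and replaces $V$ by $V(z_t,a)$. In other rounds it proposes the first heavy point for $(V,z_t)$, or a fixed point if there is none. There are at most $N=(T|G|+1)^n$ experts.

Given a realizable environment, choose $a_t\in G$ within $\gamma$ of $\pi^*(z_t)$. Build a list by going through the rounds and adding $(t,a_t)$ whenever $a_t$ is not heavy for the current $(V,z_t)$. The policy $\pi^*$ always stays in $V$, and each addition lowers the dimension of $V$. So the list has at most $n$ entries. Its expert is within $5\gamma$ of $x_t^*$ in every round.

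By \eqref{eq:net} and \eqref{eq:nontriv}, $\log N\le C(d+1)T\gamma^{2q}\log T$ and $T\gamma^q\ge1$. Theorem \ref{thm:aw} now gives $\E R(T)\le CA^dT\gamma^q\log T$.
\end{proof}

\section{The Policy Narrowing Algorithm}\label{sec:pn}

Consider a stochastic environment. Let $(z,f)$ be a generic sample, with minimizer $x^*$ and scale $L$. For a policy $\pi$ put $F(\pi)=\E f(\pi(z))$, and let $F^*=\E f(x^*)$. We identify $\pi$ with the random point $\pi(z)$. For random points $u,v$ define
$$\Delta(u,v)=\bigl(\E[L\,\D(u,v)^q]\bigr)^{1/q}.$$
By Minkowski's inequality this is a pseudometric, and it is bounded by $1$. Taking expectations in \eqref{eq:nondeg} gives
\begin{equation}\label{eq:lift}
\Delta(\pi,x^*)^q/\kappa\le F(\pi)-F^*\le\Delta(\pi,x^*)^q .
\end{equation}
The algorithm shrinks the $\Delta$-radius of a set of policies without ever computing $\Delta$. Its parameters are
\begin{gather*}
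B=10\kappa^{1/q},\qquad M=\lceil(2+d/q)\log\log T\rceil,\qquad H=\log(2MNT),\\
\Lambda=(48B)^dMJH,\qquad r=\max\bigl\{\varepsilon^{1/q},(\Lambda/T)^{1/(2q)}\bigr\}.
\end{gather*}
We shall prove that
\begin{equation}\label{eq:goal}
\E R(T)\le C\bigl(\sqrt{\Lambda T}+T\varepsilon\bigr),
\end{equation}
which implies the bound in Theorem \ref{thm:pn}. This is trivial if $r>1$, so assume $r\le1$. Note that $r\ge1/T$ and $\Delta(\bar\pi,x^*)\le r$. With $\alpha=(q+d)/(2q+d)$, set
$$r_m=r^{1-\alpha^m},\qquad\theta_m=\frac{r_m}{3Br_{m-1}},\qquad K_m=K(\theta_m)=J\Bigl(\frac{48Br_{m-1}}{r_m}\Bigr)^d .$$
Then $1=r_0\ge r_1\ge\dots\ge r$. Since $(2q+d)\alpha^m=(q+d)\alpha^{m-1}$ and $\alpha^M\le1/\log T$, we have
\begin{equation}\label{eq:sched}
\frac{K_mH}{r_m^{2q}}\,r_{m-1}^q=\frac{\Lambda}{Mr^q}\qquad\text{and}\qquad r_M\le er .
\end{equation}

\begin{algorithm}[ht]
\caption{Policy Narrowing (PN)}
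Set $V_0=\Pi$. Stop as soon as $T$ rounds have been played. For $m=1,\dots,M$:
\begin{enumerate}
\item Pick an anchor policy $\rho\in V_{m-1}$. Using Lemma \ref{lem:round} with $\theta_m$, define $\wt\pi(z)=[\pi(z)]_{\rho(z)}$.
\item Set $\delta=r_m^q$, $\mu=\delta/(2K_m)$ and $n_m=\lceil64K_mH/\delta^2\rceil$. Start with $p$ uniform on $V_{m-1}$.
\item In each of the next $n_m$ rounds:
\begin{enumerate}
\item With probability $\delta/2$, play a uniform point of $S(\rho(z_t))$. Otherwise play $\wt\pi(z_t)$ with $\pi\sim p$. Call the resulting distribution $\nu_t$.
\item Set $g_t(\pi)=1/\nu_t(\wt\pi(z_t))$. Multiply each $p(\pi)$ by $1+\mu g_t(\pi)$ and renormalize.
\end{enumerate}
\item Receive the feedback. Let $\wh F(\pi)$ be the batch average of $Y_t(\pi)=y_t\,g_t(\pi)\,\Ind\{x_t=\wt\pi(z_t)\}$.
\item Set $V_m=\{\pi\in V_{m-1}:\wh F(\pi)\le\min_{V_{m-1}}\wh F+(2^q+2)\delta\}$.
\end{enumerate}
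In all remaining rounds, follow one policy from $V_M$.
\end{algorithm}

Step 3 uses contexts but no feedback, and the lengths $n_m$ are deterministic. So PN has a static grid with at most $M+1$ batches. In the analysis we let all $M$ batches run to completion, which can only increase the regret.

\subsection{Analysis of the PN Algorithm}

\begin{lemma}\label{lem:eval}
Given the first $m-1$ batches, with probability at least $1-1/(MT)$ we have $|\wh F(\pi)-F(\wt\pi)|\le r_m^q$ for all $\pi\in V_{m-1}$.
\end{lemma}
\begin{proof}
Write $K=K_m$ and $n=n_m$. We first bound the importance weights. The distribution $\nu_t$ dominates half the law of $\wt\pi(z_t)$ under $\pi\sim p$, and that law is supported on at most $K$ points. Hence $\sum_\pi p(\pi)g_t(\pi)\le2K$. Each normalizing factor in Step 3(b) is therefore at most $e^{2\mu K}$, so
$$\prod_t\bigl(1+\mu g_t(\pi)\bigr)\le Ne^{2\mu Kn}.$$
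Uniform exploration ensures $\mu g_t(\pi)\le1$, and $\log(1+u)\ge u/2$ on $[0,1]$. Thus, on every sample path,
\begin{equation}\label{eq:gsum}
\sum_tg_t(\pi)\le\frac{2H}\mu+4Kn\le5Kn .
\end{equation}

Let $|s|\le\mu$. Given the past and $(z_t,f_t)$, Lemma \ref{lem:mgf} with $u=sg_t(\pi)$ yields
\begin{equation}\label{eq:ips}
\E\bigl[e^{sY_t(\pi)}\mid\text{past},z_t,f_t\bigr]\le1+sf_t(\wt\pi(z_t))+3s^2g_t(\pi).
\end{equation}
Using $1+w\le e^w$ and then Hoeffding's lemma, we get
$$\E\bigl[e^{sY_t(\pi)-3s^2g_t(\pi)}\mid\text{past}\bigr]\le e^{sF(\wt\pi)+s^2/8}.$$
Iterating and applying \eqref{eq:gsum} gives $\E e^{sn(\wh F(\pi)-F(\wt\pi))}\le e^{16s^2Kn}$. With $s=\pm\delta/(32K)$, a deviation larger than $\delta$ has probability at most $2e^{-n\delta^2/(64K)}\le2e^{-H}$. Take a union bound over the policies.
\end{proof}

\begin{lemma}\label{lem:narrow}
If the estimates of Lemma \ref{lem:eval} hold in batches $1,\dots,m$, then $\bar\pi\in V_m$, and $\Delta(\pi,x^*)\le Br_m$ for all $\pi\in V_m$.
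\end{lemma}
\begin{proof}
The claim holds for $m=0$. Assume it for $m-1$. For $\pi\in V_{m-1}$, Lemma \ref{lem:round} and $L\le1$ give
\begin{equation}\label{eq:rounderr}
\Delta(\wt\pi,\pi)\le\theta_m\bigl(\Delta(\pi,\rho)+1/T\bigr)\le3B\theta_mr_{m-1}=r_m .
\end{equation}
The rounding of $\bar\pi$ is thus within $\Delta$-distance $2r_m$ of $x^*$. By \eqref{eq:lift}, $\wh F(\bar\pi)\le F^*+(2^q+1)\delta$. Every estimate is at least $F^*-\delta$, so $\bar\pi$ survives. Any survivor $\pi$ satisfies
$$F(\wt\pi)-F^*\le(2^{q+1}+4)\delta\le(8r_m)^q .$$
By \eqref{eq:lift} and \eqref{eq:rounderr}, $\Delta(\pi,x^*)\le8\kappa^{1/q}r_m+r_m\le Br_m$.
\end{proof}

\begin{proof}[Proof of the first part of Theorem \ref{thm:pn}]
Some estimate fails with probability at most $1/T$. Rounds played after such a failure contribute at most $1$ to $\E R(T)$.

Suppose that no failure precedes batch $m$. By Lemma \ref{lem:narrow} and \eqref{eq:rounderr}, each rounded policy in that batch has $F(\wt\pi)-F^*\le((B+1)r_{m-1})^q$. The distribution $p$ is determined before $(z_t,f_t)$ is drawn, and uniform exploration costs at most $r_m^q/2$. So each round of the batch has conditional expected regret at most $Cr_{m-1}^q$.

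By \eqref{eq:sched}, the $M$ batches cost at most $C\Lambda r^{-q}$ in total. The remaining rounds cost at most $T(Br_M)^q\le CTr^q$. The choice of $r$ gives \eqref{eq:goal}.
\end{proof}

\subsection{One Oracle Call per Batch}

When $L=1$, the learner can bound the cost of exploring at a given distance from the anchor. It then needs to keep only one policy.

\begin{proof}[Proof of the second part of Theorem \ref{thm:pn}]
Let $\rho_0$ be any constant policy. Batch $m$ uses the anchor $\rho=\rho_{m-1}$, the same rounding as in PN, and the length
$$n_m=\bigl\lceil12\kappa(2B)^qK_mH/r_m^{2q}\bigr\rceil .$$
The distribution $\nu_t$ gives each $x\in S(\rho(z_t))$ the mass
$$\frac1{K_m}\Bigl(1+\frac{\D(x,\rho(z_t))^q}{r_{m-1}^q}\Bigr)^{-1},$$
and adds all remaining mass to $\rho(z_t)$. Define $g_t$, $Y_t$ and $\wh F$ as before, now for all $\pi\in\Pi$. Since $Y_t(\pi)$ depends on $\pi$ only through $\pi(z_t)$, one oracle call minimizes $\wh F$. Let $\rho_m$ be the rounding of the minimizer.

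Assume that $\Delta(\rho_{m-1},x^*)\le Br_{m-1}$, which is true for $m=1$. We show that $\Delta(\rho_m,x^*)\le Br_m$ except with probability $1/(MT)$. First,
$$\E g_t(\pi)\le K_m\Bigl(1+\frac{\Delta(\wt\pi,\rho)^q}{r_{m-1}^q}\Bigr)\le(2B)^qK_m\Bigl(1+\frac{\Delta(\wt\pi,x^*)^q}{r_{m-1}^q}\Bigr).$$
Take $s=r_m^q/(6\kappa(2B)^qK_m)$. Since $g_t\le2K_mr_{m-1}^{-q}$, we have $sg_t\le1$, so \eqref{eq:ips} holds for $\pm s$. Average it over $(z_t,f_t)$ and apply Chernoff's bound. With the stated probability, all $\pi\in\Pi$ satisfy
$$|\wh F(\pi)-F(\wt\pi)|\le3s\,\E g_t(\pi)+\frac H{sn_m}\le r_m^q+\tfrac12\bigl(F(\wt\pi)-F^*\bigr),$$
where the last step uses \eqref{eq:lift} and $r_m\le r_{m-1}$.

Since $\Delta(\bar\pi,\rho)\le2Br_{m-1}$, inequality \eqref{eq:rounderr} applies to $\bar\pi$. Its rounding therefore has excess loss at most $(2r_m)^q$. Comparing the minimizer of $\wh F$ with $\bar\pi$ gives
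$$F(\rho_m)-F^*\le(3\cdot2^q+4)r_m^q\le(10r_m)^q .$$
By \eqref{eq:lift}, $\Delta(\rho_m,x^*)\le Br_m$.

Finally, $\sum_x\nu_t(x)\D(x,\rho(z_t))^q\le r_{m-1}^q$, so a round of batch $m$ costs at most $Cr_{m-1}^q$ in expectation. After batch $M$ we follow $\rho_M$. As before, \eqref{eq:sched} yields \eqref{eq:goal}.
\end{proof}

\subsection{Arbitrary Classes in Stochastic Environments}\label{sec:sto-class}

Let $\gamma=2\gamma_T^{\sto}$ and $n=\dim_\gamma^{\sto}(\Pi)$, and assume \eqref{eq:nontriv}. Put $G=G_\gamma$ and $b=6T|G|^2$. We spend one extra batch observing contexts, and use them to select a finite subclass. The counting argument below follows \cite{ABCH}.

\begin{lemma}\label{lem:cover}
For any list of at most $2T$ contexts there is $\Pi'\subseteq\Pi$, with $\log|\Pi'|\le3n\log^2b$, such that each policy in $\Pi$ is within $6\gamma$ of a single member of $\Pi'$ on the whole list.
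\end{lemma}
\begin{proof}
Encode a policy by the vector of points of $G$ nearest to its actions on the list. Call two vectors \emph{separated} if they are at least $4\gamma$ apart in some coordinate. A \emph{pattern} is a set of coordinates, each equipped with two points of $G$ at distance at least $4\gamma$. A set of vectors shatters the pattern if it realizes every choice of one of the two points at each of these coordinates. A pattern shattered by encoded policies has at most $n$ coordinates. So there are at most $b^n$ such patterns.

We claim that a pairwise separated set $U$ with $|U|\ge b^j$ shatters at least $2^j$ patterns. For $j=0$ it shatters the empty pattern. For $j\ge1$, form at least $|U|/3$ disjoint pairs of vectors in $U$. By pigeonhole there are a coordinate $i$ and points $a,a'$ at distance at least $4\gamma$ such that both $\{u\in U:u_i=a\}$ and $\{u\in U:u_i=a'\}$ have at least $b^{j-1}$ elements. By induction each of these sets shatters at least $2^{j-1}$ patterns, none of which involves $i$. All of these patterns are shattered by $U$. A pattern shattered by both sets yields one more for $U$, obtained by adding $(i,a,a')$. This proves the claim.

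A maximal pairwise separated set $U$ of encoded policies therefore satisfies
$$\log|U|\le(n\log_2b+1)\log b\le3n\log^2b .$$
Choose one policy for each vector in $U$. By maximality, these policies approximate all others within $\gamma+4\gamma+\gamma$.
\end{proof}

\begin{proof}[Proof of the second upper bound in Theorem \ref{thm:main}]
Let $h=3n\log^2b+\log(2T)$ and $n_0=\lceil8h\gamma^{-q}\rceil$. By \eqref{eq:net} and \eqref{eq:nontriv},
$$h\le C(d+1)^2\,T\gamma^{2q}\log^2T,\qquad n_0\le C(d+1)^2\,T\gamma^q\log^2T .$$
If $n_0\ge T$ there is nothing to prove. Otherwise play arbitrarily for $n_0$ rounds, and let $\Pi'$ be given by Lemma \ref{lem:cover} for $z_1,\dots,z_{n_0}$.

Let $\mathcal B$ be the event that some $\pi\in\Pi$ is within $6\gamma$ of $\pi^*$ on these contexts and yet
$$\Pr_z\bigl(\D(\pi(z),\pi^*(z))>18\gamma\bigr)>\gamma^q .$$
Draw an independent sample $z_1',\dots,z_{n_0}'$. For such a $\pi$, the number of new contexts with distance above $18\gamma$ is binomial with mean at least $8h\ge8$. By Chebyshev's inequality it is at least $4h$ with probability at least $1/2$.

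Now condition on the unordered pairs $\{z_i,z_i'\}$, and apply Lemma \ref{lem:cover} to all $2n_0$ contexts. On the event just described, some member of this cover is within $12\gamma$ of $\pi^*$ at every $z_i$, and farther than $12\gamma$ at $4h$ or more of the $z_i'$. The orders within the pairs are independent and uniform. So for a fixed member this has probability at most $2^{-4h}$. Hence
$$\Pr(\mathcal B)\le2e^{3n\log^2b}\,2^{-4h}\le1/T .$$

Outside $\mathcal B$, the member of $\Pi'$ that approximates $\pi^*$ meets the hypothesis of Theorem \ref{thm:pn} with $\varepsilon=(18^q+1)\gamma^q$. Run PN on $\Pi'$ with this $\varepsilon$ and $N=\lceil e^h\rceil$. The grid is still deterministic, and the total expected regret is at most
$$n_0+1+CA^d\sqrt{Th\log T\log\log T}+CT\gamma^q .$$
After enlarging the constants, this is at most $CA^dT\gamma^q\log^2T$.
\end{proof}

\section{Lower Bound Analysis}\label{sec:lower}

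The noise in this section is standard Gaussian. The space is arbitrary, so the instances must be built from the distance function alone.

\subsection{The instances}

Put
$$k=\kappa^{1/q}>1,\qquad \beta=\frac1{2\kappa}\Bigl(\frac{k-1}{4k}\Bigr)^q .$$
Consider points $a^0,a^1$ at distance $w\ge4\gamma$. Let $\lambda=\beta(\gamma/w)^q$ and $\omega(x)=\D(x,a^0)+2w$. For $u$ within $\gamma$ of $a^0$ or of $a^1$, define a loss and a reference function by
$$f_u(x)=\lambda\min\{k\D(x,u),\,\omega(x)\}^q,\qquad f_\circ(x)=\lambda\,\omega(x)^q .$$
The reference function does not depend on $u$.

\begin{lemma}\label{lem:inst}
Suppose that $\D(u,a^j)\le\gamma$, where $j\in\{0,1\}$.
\begin{enumerate}
\item The function $f_u$ is nondegenerate, with minimizer $u$ and minimum value $0$.
\item $|f_u(x)-f_\circ(x)|\le\gamma^q/2$ for all $x$.
\item If $\D(x,a^j)\ge w/2$, then $f_u(x)\ge\beta(\gamma/4)^q$.
\end{enumerate}
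\end{lemma}
\begin{proof}
Since $\D(u,a^0)\le2w$, we have $\D(x,u)\le\omega(x)\le\D(x,u)+4w$. Hence
$$\lambda\D(x,u)^q\le f_u(x)\le\kappa\lambda\D(x,u)^q .$$
As $\kappa\lambda\le1$, this proves item 1. If $f_u(x)\ne f_\circ(x)$, then $\D(x,u)<\omega(x)/k$, and so $\omega(x)\le4wk/(k-1)$. In that case $0\le f_u(x)\le f_\circ(x)\le\gamma^q/2$, which proves item 2. For item 3, note that $\D(x,u)\ge w/2-\gamma\ge w/4$.
\end{proof}

We say that $x$ \emph{avoids} the bit $j$ if $\D(x,a^j)\ge w/2$. By the triangle inequality, every action avoids at least one bit.

\subsection{The information-theoretic argument}

A shattered tree specifies the minimizers only up to distance $\gamma$. Their exact positions at one node may therefore leak information about the bits at other nodes. For this reason we use one change of measure for all bits together.

\begin{lemma}\label{lem:dv}
Let $E_1,\dots,E_n$ be independent fair bits under $\Q$, and suppose that $D_{kl}(\Pr\|\Q)\le n/8$. Then $\E_\Pr\sum_iE_i\ge n/4$.
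\end{lemma}
\begin{proof}
Apply the Donsker--Varadhan inequality $\E_\Pr U\le D_{kl}(\Pr\|\Q)+\log\E_\Q e^U$ to $U=-\sum_iE_i$. Then use $\log\frac{1+e^{-1}}2<-\frac38$.
\end{proof}

\begin{proof}[Proof of the first lower bound in Theorem \ref{thm:main}]
Let $\gamma$ satisfy $\dim_\gamma^{\adv}(\Pi)\ge T\gamma^{2q}$. Take a shattered $\gamma$-tree of depth $n=\lceil T\gamma^{2q}\rceil\le T$. Divide the rounds into $n$ consecutive blocks, each of length at least $T/(2n)$. Draw $\sigma$ uniformly from $\{0,1\}^n$. In block $i$, show the context $z(\sigma_{<i})$ and use the loss $f_u$ built from the pair at that node, with $u=\pi_\sigma(z(\sigma_{<i}))$. For each $\sigma$ this is a realizable adversarial environment.

Let $\Pr$ be the joint law of $\sigma$ and the interaction. Let $\Q$ be the law obtained when each $f_u$ is replaced by the reference function of its node. By the chain rule and item 2 of Lemma \ref{lem:inst},
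$$D_{kl}(\Pr\|\Q)\le T\gamma^{2q}/8\le n/8 .$$

Let $\wh\sigma_i$ be the smallest bit avoided by at least half of the actions in block $i$, and put $E_i=\Ind\{\wh\sigma_i=\sigma_i\}$. Under $\Q$, the bit $\sigma_i$ is independent of $\sigma_{<i}$ and the interaction through block $i$, taken together. These determine $\wh\sigma_i$ and $E_1,\dots,E_{i-1}$. So the $E_i$ are independent fair bits under $\Q$. Lemma \ref{lem:dv} and item 3 of Lemma \ref{lem:inst} give
$$\E_\Pr R(T)\ge\frac n4\cdot\frac T{4n}\cdot\beta(\gamma/4)^q .$$
Take the supremum over admissible $\gamma$.
\end{proof}

For stochastic environments we prove a statement that also covers batches.

\begin{lemma}\label{lem:sto}
Let $t\ge1$ and $t'\le T$ be integers. Suppose that the first $t'$ actions of an algorithm use no feedback other than $y_1,\dots,y_t$. Then its worst-case expected regret over realizable stochastic environments is at least $c\,t'(\gamma_t^{\sto})^q$.
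\end{lemma}
\begin{proof}
Let $\gamma$ satisfy $\dim_\gamma^{\sto}(\Pi)\ge t\gamma^{2q}$, and put $n=\lceil t\gamma^{2q}\rceil$. Take a shattered tree of depth $n$ whose labels at level $i$ are $(z^{(i)},a_i^0,a_i^1)$. Draw $\sigma$ uniformly. In each round draw a uniform index $i$, show $z^{(i)}$, and use the loss $f_u$ built from $(a_i^0,a_i^1)$, with $u=\pi_\sigma(z^{(i)})$. For each $\sigma$ this is a realizable stochastic environment.

Fix a round $\tau\le t'$. Let $\Pr$ be the joint law of $\sigma$, the learner's random seed, the indices before round $\tau$, and the first $\min\{t,\tau-1\}$ observations. Define $\Q$ by using the reference functions instead. As before, $D_{kl}(\Pr\|\Q)\le n/8$.

The variables other than $\sigma$ determine the action that the learner would play in round $\tau$ on seeing $z^{(i)}$. Let $\wh\sigma_i$ be the smallest bit that this action avoids for the pair $(a_i^0,a_i^1)$. Under $\Q$, the vector $\sigma$ is independent of $\wh\sigma$. By Lemma \ref{lem:dv}, they agree under $\Pr$ in at least $n/4$ coordinates on average. The index of round $\tau$ is uniform and independent of both vectors. So this round has expected regret at least $\beta(\gamma/4)^q/4$. Sum over $\tau\le t'$ and take the supremum over $\gamma$.
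\end{proof}

Taking $t=t'=T$ proves the second lower bound, and completes the proof of Theorem \ref{thm:main}.

\subsection{Lower bound with communication constraints}

\begin{proof}[Proof of Theorem \ref{thm:batch}]
Let $R$ be the worst-case expected regret, and put $R'=R/(cc_0)$ with $c$ as in Lemma \ref{lem:sto}. Apply that lemma with $(t,t')=(1,t_1)$, and with $(t,t')=(t_{j-1},t_j)$ for $j\ge2$. We obtain $t_1\le R'$ and $t_j\le R't_{j-1}^a$. Hence
$$T=t_M\le(R')^{1+a+\dots+a^{M-1}},$$
which is the stated bound. It implies $R\ge cc_0\,T^{1-a}\,T^{(1-a)a^M}$. If $R\le T^{1-a}\,\mathrm{polylog}\,T$, then $a^M=\mathcal O(\log\log T/\log T)$, so $M=\Omega(\log\log T)$.
\end{proof}

\begin{remark}[Fixed scales]
The instances have scale $\kappa\beta(\gamma/w)^q$. In the lower bounds of Corollaries \ref{cor:smooth} and \ref{cor:drift} we have $w=4\gamma$, so those bounds hold even for one fixed, known scale. For a general class, a known lower bound on the scale can reduce the regret when the policies take widely separated values. Theorem \ref{thm:main} does not characterize that variant.
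\end{remark}

\section{Conclusion}

For nondegenerate losses, a hypothesis about where the optimum lies can replace a model of the loss. On every doubling space, one critical radius determines the minimax regret of every policy class up to logarithmic factors. With i.i.d.\ data, $\mathcal O(\log\log T)$ batches suffice to reach this rate. It remains open to remove the logarithmic factors, and to obtain Corollary \ref{cor:drift} without knowing the path length.

\appendix
\section{Proofs of the Corollaries}

\begin{proof}[Proof of Corollary \ref{cor:smooth}]
Two policies that realize different paths of a $\gamma$-tree differ by at least $2\gamma$ at the node where the paths split. So both dimensions are at most the base-two logarithm of the covering number of $\Pi$ at radius $\gamma/2$ in the uniform norm. For a H\"older ball of order $s$ on $[0,1]^p$, this logarithm is $\mathcal O(\gamma^{-p/s})$ \cite{KT}.

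Conversely, for small $\gamma$, place $\Omega(\gamma^{-p/s})$ disjoint smooth bumps of height $4\gamma$ in the cube, each with width a large constant times $\gamma^{1/s}$. Every sum of a subset of these bumps lies in the ball. Their centers are therefore shattered with the pairs $(0,4\gamma)$. Both critical radii have order $T^{-s/(2qs+p)}$, and Theorem \ref{thm:main} gives item 1.

In item 2 the functions $g$ are uniformly Lipschitz. Covering $g$ and $w$ separately gives a uniform $\gamma$-cover of $\Pi$ with $\log N=\mathcal O(\gamma^{-1/s}+p\log(2/\gamma))$. Take $\gamma=T^{-s/(2qs+1)}$ and $\varepsilon=\gamma^q$, and apply Theorems \ref{thm:aw} and \ref{thm:pn} to this cover.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:drift}]
Let $\gamma=\max\{1/T,(P/T)^{1/(2q+1)}\}$. Start a new segment whenever $x_t^*$ is more than $\gamma$ away from its position at the start of the current segment. There are at most $1+P/\gamma$ segments. So the minimizers stay within $2\gamma$ of a sequence in $G_\gamma$ with at most that many constant pieces. There are at most $(T|G_\gamma|+1)^{1+P/\gamma}$ such sequences. Using them as the experts in Theorem \ref{thm:aw} gives
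$$\E R(T)\le CA^d\sqrt{T(1+P/\gamma)}\,\log T+C(1+T\gamma^q),$$
which implies the upper bound.

For the lower bound, let $n=\lceil T\gamma^{2q}\rceil$. Apply the adversarial construction of Section \ref{sec:lower} to all maps from $\{1,\dots,n\}$ to $\{0,4\gamma\}$. It forces regret $cT\gamma^q$, and the minimizers have path length at most $4\gamma(n-1)\le4T\gamma^{2q+1}$. The choice $\gamma=\frac14T^{-1/(2q)}$ has $n=1$ and gives $c\sqrt T$. For $P>0$, the choice $\gamma=\frac14(P/T)^{1/(2q+1)}$ respects the budget and gives the other term.
\end{proof}

\end{document}
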